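\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\C}{\mathcal C}
\newcommand{\X}{\mathcal X}
\newcommand{\Qh}{\hat Q}
\newcommand{\Ph}{\hat P}
\newcommand{\Qe}{Q^{\eta}}
\newcommand{\Qs}{Q^{\sharp}}
\newcommand{\Ns}{N^{\sharp}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newenvironment{exmp}{\par\smallskip\noindent\textit{Running example.}\ }{\par\smallskip}

\begin{document}

\title{Size Thresholds for Linear Block-Level Error Certificates of
Aggregated Markov Chains with Rare Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Size Thresholds for Linear Block-Level Error Certificates}
\institute{}
\maketitle

\begin{abstract}
An error bound for an aggregated continuous-time Markov chain is cheap to
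evaluate if it keeps only a few numbers for each block. How few can it keep?
Hu, Taylor and Zhang bound the time-bounded reachability error of harmonic-mean
aggregation by a linear comparison system with two quantities per block. We
determine how many quantities a linear, time-invariant, block-by-block
comparison needs when a finite irreducible chain enters the goal at rates of
order $\eta\to0$. If some Markov chain with $d_k$ states in block $k$ reproduces
the stationary block process exactly, then $d_k$ quantities give a bound
$O(\eta T)$ at horizon $T$. If none does, then for almost every profile of goal
rates, the bound of every positive comparison system of that size grows
exponentially and becomes vacuous within time $O(\log(1/\eta))$. For systems
with arbitrary signs, the threshold is a Hankel rank. For birth--death chains
cut into two or more intervals, both thresholds equal the block sizes, so not a
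single quantity can be saved. Finally, we find the best growth exponent that
positive systems can guarantee from the rates between blocks. One quantity per
block attains it, and $N^{o(1)}$ quantities do not improve it in the worst case
over chains with $N$ states.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Continuous-time Markov chains} (CTMCs) describe queues, reaction networks
and other systems driven by random events. Their state spaces are often too
large for direct analysis. Aggregation merges the states into blocks and
analyzes a chain with one state per block instead.

In \emph{probabilistic model checking}, an answer obtained in this way needs an
error bound, and the bound should cost less than solving the original chain.
Hu, Taylor and Zhang~\cite{HTZ} give such a bound for time-bounded reachability
under \emph{harmonic-mean} (HM) aggregation. They summarize the error on each
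block by its weighted mean and its spread, and they dominate these two numbers
by the solution of a linear system. The bound is valid at all horizons, but it
can grow exponentially while the true error stays small. An obvious remedy is
to summarize each block more carefully, by other norms, further moments, or a
family of polytopes.

This paper determines when that remedy can prevent exponential growth. We call
any block-by-block summary with linear, time-invariant dynamics a
\emph{certificate}. We study a finite irreducible chain from which the goal is
entered at rates of order $\eta\to0$, so that the goal is typically reached at
time $\Theta(1/\eta)$. The answer is a threshold. A certificate with
nonnegative couplings can avoid exponential growth precisely when it is as
large as some CTMC that reproduces the stationary sequence of blocks and their
holding times \emph{exactly}. Below this size, it is vacuous after time
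$O(\log(1/\eta))$. All lower bounds assume that the goal rates are
\emph{history-dependent} (Def.~\ref{def:model}). This holds outside a proper
linear subspace of goal rates whenever the stationary block process is not
Markov.

\paragraph{Contributions.} In this setting we prove the following.
\begin{enumerate}
\item[(i)] The HM error envelope is a positive certificate
(Prop.~\ref{prop:instances}). Every certificate yields a weighted automaton
that dominates the probabilities of all block histories
(Lemma~\ref{lem:transfer}).
\item[(ii)] Positive certificates of a given size can achieve $O(\eta T)$ if an
exact model of that size exists. Otherwise they all reach
$\Omega(\eta e^{\gamma T})$ by time $T$, with constants that do not depend on
the certificate (Theorem~\ref{thm:positive}).
\item[(iii)] If negative coefficients are allowed, the threshold is a Hankel
rank (Theorem~\ref{thm:signed}). Given at least two blocks, it equals the full
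block size for all birth--death chains with interval blocks, and for almost all
nearest-neighbor chains on a grid with box-shaped blocks
(Cor.~\ref{cor:intervals}).
\item[(iv)] In the worst case over the dynamics inside the blocks, the optimal
growth exponent of positive certificates with $N^{o(1)}$ quantities, on chains
with $N$ states, is the largest eigenvalue of an explicit matrix with one row
per block (Theorem~\ref{thm:exponent}).
\end{enumerate}

\paragraph{Proofs and AI use.}
This paper was written by an AI system. Unlike the proofs in~\cite{HTZ}, ours
have not been checked by a proof assistant. They are given in full in
Appendix~\ref{app:proofs}.

\paragraph{Related work.}
The closest work is the envelope of~\cite{HTZ}, which comes without a lower
bound. Abate et al.~\cite{Abate} and Michel and Siegle~\cite{MS} bound the
aggregation error by accumulating a global norm of the residual, and Spork et
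al.~\cite{Spork} bound reachability errors under approximate bisimulation. The
tightness results in~\cite{MS,Spork} exhibit chains on which one given bound is
attained. Our lower bounds instead hold for all bounds of a given size, and
Theorems~\ref{thm:positive} and~\ref{thm:signed} decide the question for each
individual chain. Interval and imprecise abstractions~\cite{Katoen,Erreygers}
use nonlinear equations and lie outside our class.

Comparison systems go back to vector Lyapunov functions~\cite{Bellman,Siljak}
and block diagonal dominance~\cite{FV}; see~\cite{SZP} for a recent
construction. Krautstengl and Varga~\cite{KV} study the sharpness of the
related eigenvalue inclusion sets. We know of no earlier characterization of
the number of quantities per block that a comparison needs. On the other side
of our equivalence, exact models are the subject of hidden Markov realization
theory~\cite{Gilbert,Heller}, and the case of one state per block is weak
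lumpability~\cite{KS,RP,GL}. We borrow the rank invariant of
Gilbert~\cite{Gilbert}, the structure theory of stochastic semigroups of
Doob~\cite{Doob}, the construction of a norm from all matrix products by Rota
and Strang~\cite{RS}, and Shtarkov's sum of maximum
likelihoods~\cite{Shtarkov}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Chains with a rare goal.}
Let $Q$ be an irreducible generator on a finite set $S$ with $|S|\ge2$. Let
$\pi$ be its stationary distribution, written as a row vector, and let
$s_0\in S$ be the initial state. The \emph{blocks} $B_1,\dots,B_M$ partition
$S$. We write $N_k=|B_k|$ and $Q(s,B_\ell)=\sum_{s'\in B_\ell}Q_{ss'}$. The
vector $(Q(s,B_\ell))_\ell$ is the \emph{block-level rate vector} of $s$.

A \emph{goal profile} is a nonzero vector $g\in\RR^S_{\ge0}$. For
$0<\eta\le1$, the chain $\C_\eta$ has one further state, an absorbing goal that
forms its own block and is entered from $s$ at rate $\eta g(s)$. We omit the
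goal from all vectors and matrices. The generator of $\C_\eta$ then becomes
$\Qe=Q-\eta\diag(g)$, and the probabilities of reaching the goal by time $t$
form the vector $P_t=\one-e^{t\Qe}\one$.

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm that it induces,
and inequalities between vectors or matrices are entrywise. A matrix $G$ is
\emph{Metzler} if its off-diagonal entries are nonnegative. In that case
$e^{tG}\ge0$ for $t\ge0$. Asymptotic constants may depend on the chain, the
partition, $s_0$, $g$ and the size of a certificate, but not on $\eta$ or the
horizon.

\paragraph{Aggregation and its error.}
The lifting matrix $U\in\RR^{S\times M}$ has $U_{sk}=1$ if $s\in B_k$ and $0$
otherwise. Row $k$ of the averaging matrix $A\in\RR^{M\times S}$ is the
distribution on $B_k$ proportional to the inverse exit rates $1/|\Qe_{ss}|$.
The HM abstraction has generator $\Qh=A\Qe U$~\cite[Sect.~4.1]{HTZ} and
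reachability probabilities $\Ph_t=\one-e^{t\Qh}\one$. Since
$P_t'=\Qe P_t+\eta g$ and $\Ph_t'=\Qh\Ph_t+\eta Ag$, the error
$z_t=P_t-U\Ph_t$ is
\begin{equation}\label{eq:error}
 z_T=\int_0^Te^{(T-u)\Qe}r_u\,du,
 \qquad
 r_u=(I-UA)\bigl(\eta g+\Qe U\Ph_u\bigr).
\end{equation}
We call $r_u$ the \emph{residual}. It is the vector $\Delta\Ph_u$
of~\cite{HTZ}.

\begin{lemma}[Rare goals]\label{lem:rare}
As $\eta\to0$, $\sup_t\|r_t\|=O(\eta)$. If the jump chain of $Q$ is doubly
stochastic, then also $\sup_t\|z_t\|=O(\eta)$.
\end{lemma}

Lemma~\ref{lem:rare} is proven in Appendix~\ref{app:rare}. It is a form of the
classical exponential law for rare events~\cite{Keilson}.

\begin{exmp}
Let $Q$ be the cycle $1\to2\to3\to4\to1$ with unit rates. Take
$B_1=\{1,2,3\}$, $B_2=\{4\}$, $s_0=1$, and let $g$ be the indicator of state
$1$. The jump chain is a permutation, so the HM error is $O(\eta)$ at all
horizons.
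\end{exmp}

\section{Linear Block-Level Certificates}\label{sec:cert}

Sect.~\ref{sec:def} defines the class of bounds that we study.
Sect.~\ref{sec:histories} introduces exact models and turns them into
certificates. Sect.~\ref{sec:majorants} prepares the converse. The main symbols
are listed in Appendix~\ref{app:notation}.

\subsection{From the error envelope to certificates}\label{sec:def}

The envelope of~\cite{HTZ} describes the error on each block by a few numbers,
moves these numbers by a linear equation, and reads off a bound at $s_0$. We
keep these three features and leave everything else free.

A \emph{size} is a vector $d=(d_1,\dots,d_M)$ of positive integers. An index
set of size $d$ is a disjoint union $J=J_1\cup\dots\cup J_M$ with
$|J_k|\le d_k$.

\begin{definition}[Certificate]\label{def:cert}
A \emph{certificate} of size $d$ for $\C_\eta$ consists of an index set $J$ of
size $d$, a matrix $G\in\RR^{J\times J}$, a row vector $c\in\RR^J$, a piecewise
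continuous input $u\mapsto f_u\in\RR^J$, and sets
$K_k\subseteq\RR^{B_k}\times\RR^{J_k}$ that contain $(0,0)$. Write $z\preceq x$
if $(z|_{B_k},x|_{J_k})\in K_k$ for every $k$. We require:
\begin{enumerate}
\item[(C1)] $r_u\preceq f_u$ for all $u\ge0$;
\item[(C2)] $z\preceq x$ implies $e^{t\Qe}z\preceq e^{tG}x$ for all $t\ge0$;
\item[(C3)] $z\preceq x$ implies $|z(s_0)|\le cx$.
\end{enumerate}
Its \emph{bound} is $\beta(T)=\int_0^Tc\,e^{(T-u)G}f_u\,du$. The certificate is
\emph{positive} if $G$ is Metzler, $c\ge0$ and $f\ge0$.
\end{definition}

By~\eqref{eq:error}, every certificate satisfies $|z_T(s_0)|\le\beta(T)$. The
set $K_k$ says which errors on $B_k$ are described by given values of the
quantities $J_k$. It need not be convex or easy to compute. All parts of a
certificate may depend on the whole chain, on $g$ and on $\eta$.

\begin{proposition}[Two certificates]\label{prop:instances}
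\begin{enumerate}
\item[(a)] The block-level error envelope of~\cite[Sect.~4.3]{HTZ} is the bound
of a positive certificate of size $(2,\dots,2)$.
\item[(b)] Put $\bar Q_{k\ell}=\max_{s\in B_k}Q(s,B_\ell)$ for all $k,\ell$,
and let $\bar\gamma$ be the largest real eigenvalue of $\bar Q$. There is a
positive certificate of size $(1,\dots,1)$ with
$\beta(T)=O\bigl(\eta\int_0^Te^{\bar\gamma t}\,dt\bigr)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:instances}. Part~(b) is the usual comparison
in the maximum norm of each block; we call it the \emph{box certificate}. The
row sums of $\bar Q$ are nonnegative, and they all vanish exactly under
ordinary lumpability. In every other case $\bar\gamma>0$.

\begin{exmp}
As $\eta\to0$, the comparison matrix of~\cite{HTZ}, restricted to the two mean
errors and the spread of $B_1$, tends to
\[
 \begin{pmatrix}-1/3&1/3&1/3\\1&-1&1\\2/3&2/3&-2/3\end{pmatrix}.
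\]
All row sums are at least $1/3$, so this matrix has an eigenvalue of at least
$1/3$. The box certificate has $\bar\gamma=(\sqrt5-1)/2$. Both comparison
systems are unstable, although the error is $O(\eta)$.
\end{exmp}

We want to know whether a better certificate of the same size exists. We say
that a class of certificates \emph{explodes at rate} $\gamma>0$ if there are
$C,t_1,\eta_1>0$ such that
\[
 \max_{t\le T}\beta(t)\ \ge\ C\eta\,e^{\gamma T}
\]
for all $\eta\le\eta_1$, all $T\ge t_1$, and every certificate for $\C_\eta$ in
the class. The \emph{certified horizon} of a class is the supremum of all $T$
for which some member has $\beta\le1$ on $[0,T]$. If the class explodes, its
certified horizon is at most $\gamma^{-1}\ln(1/\eta)+O(1)$. Up to that time,
the goal has been reached with probability only $O(\eta\log(1/\eta))$.

\subsection{Block histories and exact models}\label{sec:histories}

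A \emph{word} $w$ is a finite sequence whose letters are delays $t\ge0$ and
blocks $B_k$. Its duration $|w|$ is the sum of its delays. Let $D_k$ denote the
diagonal projection onto $B_k$ or onto $J_k$, as the context requires. For a
matrix $G$ on $S$ or on $J$, let $G_w$ be the product, in order, of $e^{tG}$
for each delay $t$ and $D_k$ for each letter $B_k$. Thus $\mu Q_w\one$ is the
probability that $Q$, started from the distribution $\mu$, is seen in the
listed blocks at the listed times.

The \emph{variants} of $w$ are the words obtained by changing its block letters
in all possible ways. Since $\sum_kD_k=I$,
\begin{equation}\label{eq:variants}
 \sum_{w'\text{ variant of }w}G_{w'}=e^{|w|G}.
\end{equation}

\begin{definition}[Exact model, history dependence]\label{def:model}
An \emph{exact model} of size $d$ is a generator $\Lambda$ on an index set of
size $d$, with a distribution $\nu$, such that $\nu\Lambda_w\one=\pi Q_w\one$
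for all words $w$. A vector $g\in\RR^S$ is \emph{history-dependent} if there
are two words $v_1,v_2$ that end with the same block, have $\pi Q_{v_i}\one>0$,
and give different conditional means $\pi Q_{v_i}g/\pi Q_{v_i}\one$.
\end{definition}

History dependence means that past blocks carry information about the current
goal rate beyond what the current block tells. It forces the residual to be
visible in some block history.

\begin{lemma}[History dependence is generic]\label{lem:generic}
The vectors that are not history-dependent form a linear subspace of $\RR^S$.
This subspace is proper unless there is an exact model of size $(1,\dots,1)$.
\end{lemma}

\begin{lemma}[Models give certificates]\label{lem:model}
Let $c,G,x$ live on an index set of size $d$ and satisfy $cG_wx=\pi Q_w\one$
for all words $w$. For every $g$ and $\eta$ there is a certificate of size $d$
with
\[
 \beta(T)=\frac1{\pi(s_0)}\int_0^T\|r_u\|\,du=O(\eta T).
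\]
It is positive if $G$ is Metzler and $c,x\ge0$.
\end{lemma}

The two lemmas are proven in Appendices~\ref{app:generic} and~\ref{app:model}.

\begin{exmp}
Given only that the stationary chain is in $B_1$, the mean of $g$ is $1/3$.
Given also that it was in $B_2$ a moment ago, the mean is close to $1$. So $g$
is history-dependent.
\end{exmp}

\subsection{From certificates to majorants}\label{sec:majorants}

A certificate treats the blocks separately. If $z\preceq x$, we may therefore
erase all blocks but one from both vectors and still have
$D_kz\preceq D_kx$. Alternating this step with (C2) gives
\begin{equation}\label{eq:domination}
 \bigl|(\Qe_wr_u)(s_0)\bigr|\le c\,G_wf_u
 \qquad\text{for all words $w$ and all $u\ge0$.}
\end{equation}
A certificate thus bounds the contribution of every single block history. This
leads to the following notion, which mentions neither the goal nor the
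abstraction.

\begin{definition}[Majorant]\label{def:majorant}
A \emph{majorant} of size $d$ is a tuple $(\mu,c,G,x)$, where $\mu$ is a
distribution on $S$ and $c,G,x$ live on an index set of size $d$, such that
$cG_wx\ge\mu Q_w\one$ for all words $w$. It is \emph{positive} if $G$ is
Metzler and $c,x\ge0$. Its \emph{mass} is $\phi(t)=c\,e^{tG}x$.
\end{definition}

The differences $cG_{w'}x-\mu Q_{w'}\one$ are nonnegative. Summing them over
the variants of $w$ and using~\eqref{eq:variants}, we get
\begin{equation}\label{eq:excess}
 0\le cG_wx-\mu Q_w\one\le\phi(|w|)-1.
\end{equation}
So $\phi\ge1$, and a majorant whose mass is close to $1$ is nearly exact.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $g$ be history-dependent. There are $C_1,t_1,\eta_1>0$ with the following
property. For $\eta\le\eta_1$, every certificate for $\C_\eta$ has a majorant
of the same size, positive if the certificate is, such that
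\[
 \beta(t_1+t)\ge C_1\eta\,e^{-\eta\|g\|t}\phi(t)\qquad\text{for all }t\ge0.
\]
\end{lemma}

A majorant remains a majorant after conditioning on a history. Any excess mass
that is unavoidable once must therefore be paid again and again.

\begin{lemma}[Amplification]\label{lem:amplify}
Let $g$ be history-dependent, let $\omega$ be a probability measure on $[0,L]$
with $L>0$, and let $m>1$. If every majorant of size $d$ has
$\int\phi\,d\omega\ge m$, then the certificates of size $d$ explode at every
rate $\gamma\in(0,(\ln m)/L)$. The same holds for positive majorants and
positive certificates.
\end{lemma}

The proofs are in Appendices~\ref{app:transfer} and~\ref{app:amplify}. They use
only that row $k$ of $A$ is a distribution on $B_k$. All our lower bounds thus
remain true when the HM weights are replaced by any other weights.

\section{Thresholds and Growth Rates}\label{sec:main}

It remains to decide when excess mass is unavoidable.
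Sect.~\ref{sec:positive} does this for positive certificates, and
Sect.~\ref{sec:signed} for arbitrary ones. Sect.~\ref{sec:exponent} finds the
worst-case rate, and Sect.~\ref{sec:scope} states what is not covered.

\subsection{The threshold for positive certificates}\label{sec:positive}

The difficulty is that the entries of a majorant are unrestricted. A sequence
of majorants might become nearly exact on longer and longer intervals by using
ever faster rates, or unstable modes with tiny coefficients. The next lemma
shows that this is possible only if an exact model exists.

\begin{lemma}[Gap]\label{lem:gap}
If there is no exact model of size $d$, then there are $L>0$ and $m>1$ such
that every positive majorant of size $d$ satisfies
$\frac1L\int_0^L\phi(t)\,dt\ge m$.
\end{lemma}

\paragraph{Proof idea.}
Suppose that the excess mass can be made negligible on arbitrarily long
intervals. Averaging $c$ and $x$ along the flow of $G$ makes the majorant
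almost stationary. After a diagonal rescaling, the matrices $e^{tG}$ converge
to a stochastic semigroup that generates the stationary block process. This
semigroup may mix some indices instantaneously. Such indices belong to the same
block, and merging them gives an exact model. The full proof is in
Appendix~\ref{app:gap}.

\begin{theorem}[Threshold for positive certificates]\label{thm:positive}
Let $Q$ be irreducible and let $d$ be a size.
\begin{enumerate}
\item[(a)] If there is an exact model of size $d$, then for every goal profile
there are positive certificates of size $d$ with $\beta(T)=O(\eta T)$. Their
certified horizon is $\Omega(1/\eta)$.
\item[(b)] Otherwise, all goal profiles outside a proper subspace are
history-dependent. For every history-dependent profile, the positive
certificates of size $d$ explode at some rate $\gamma>0$, and their certified
horizon is $\Theta(\log(1/\eta))$.
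\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:positive}. There is no intermediate regime.
In particular, for almost every goal profile, two quantities per block can
avoid explosion if and only if the stationary block process comes from a CTMC
with at most two states per block.

\subsection{Signed coefficients and interval predicates}\label{sec:signed}

Definition~\ref{def:cert} also permits negative couplings, which could describe
oscillation inside a block. To treat them, let $R_k$ be the rank of the
\emph{Hankel matrix}
\[
 H_k(v,w)=\pi Q_vD_kQ_w\one,
\]
whose rows and columns are indexed by all words. Clearly $1\le R_k\le N_k$, and
every exact model has at least $R_k$ states in block $k$.

\begin{theorem}[Threshold for arbitrary certificates]\label{thm:signed}
Let $Q$ be irreducible and let $d$ be a size.
\begin{enumerate}
\item[(a)] If $d_k\ge R_k$ for all $k$, then for every goal profile there are
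certificates of size $d$ with $\beta(T)=O(\eta T)$.
\item[(b)] If $d_k<R_k$ for some $k$, then for every history-dependent goal
profile, the certificates of size $d$ explode at some rate $\gamma>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:signed}. The blocks in~\cite{HTZ} arise by
cutting the range of each variable into intervals. For nearest-neighbor
dynamics, such blocks typically have the largest possible rank.

\begin{corollary}[Interval predicates]\label{cor:intervals}
Let $S$ be a product of finite integer intervals, partitioned into $M\ge2$
boxes by interval predicates. Let the transitions of $Q$ be exactly those
between grid neighbors. The following holds for all positive rates if $S$ is
one-dimensional, and for Lebesgue-almost all positive rates in general. If $g$
is nonconstant on some block and $d_k<N_k$ for some $k$, then the certificates
of size $d$ explode at some rate $\gamma>0$.
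\end{corollary}

Corollary~\ref{cor:intervals} is proven in Appendix~\ref{app:intervals}. For
these chains, one quantity per concrete state is both necessary and sufficient.
As soon as a block has three states, no choice of two quantities per block
avoids explosion.

\begin{exmp}
The rows $\pi D_2(QD_1)^j$ for $j=1,2,3$ form a triangular basis of
$\RR^{B_1}$, and so do the columns $(D_1Q)^jD_2\one$. Hence $R_1=3$, as in
Appendix~\ref{app:intervals}. Every certificate with two quantities for $B_1$
exceeds $1$ within time $O(\log(1/\eta))$, while the true error never exceeds
$O(\eta)$.
\end{exmp}

\subsection{The optimal worst-case exponent}\label{sec:exponent}

Below the threshold, more quantities might still slow the growth. The box
certificate uses one quantity per block and has exponent $\bar\gamma$, which
depends only on the block-level rate vectors. We show that these vectors do not
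support any better guarantee, even for far larger positive certificates.

\begin{theorem}[Optimal exponent]\label{thm:exponent}
Let $Q$ be an irreducible partitioned generator with $\bar\gamma>0$, and let
$0<\gamma<\bar\gamma$. There are $\alpha>0$ and irreducible generators $\Qs$,
with $M$ blocks and arbitrarily large numbers $\Ns$ of states, such that:
\begin{enumerate}
\item[(a)] In each block, $\Qs$ has the same set of block-level rate vectors as
$Q$. In particular, it has the same $\bar Q$ and $\bar\gamma$.
\item[(b)] All goal profiles of $\Qs$ outside a proper subspace are
history-dependent. For every history-dependent profile and every initial state,
the positive certificates with at most $(\Ns)^\alpha$ quantities per block
explode at rate $\gamma$.
\end{enumerate}
\end{theorem}

On these chains the box certificate lasts until time
$\bar\gamma^{-1}\ln(1/\eta)-O(1)$, and no positive certificate with
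$(\Ns)^\alpha$ quantities per block lasts beyond
$\gamma^{-1}\ln(1/\eta)+O(1)$. The rates inside the blocks of $\Qs$ are
unrestricted, and in our construction they grow with $\Ns$.

\paragraph{Proof idea.}
The chain $\Qs$ holds a hidden periodic plan that says which rate vector is
used at which time. For each block history of one period, some plan makes that
history as likely as possible. These maximal likelihoods add up to about
$e^{\bar\gamma\tau}$, where $\tau$ is the period. A majorant must dominate
several repetitions of each such history. With few indices, it must route many
different histories through the same indices, and then it also pays for all
their concatenations. See Appendix~\ref{app:exponent} for the proof.

\subsection{Scope of the lower bounds}\label{sec:scope}

The lower bounds concern linear, time-invariant comparisons that treat the
blocks separately. They do not say that the error is large or that it cannot be
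bounded by other means. Indeed, \eqref{eq:error} always gives
$\|z_T\|\le\int_0^T\|r_u\|\,du=O(\eta T)$, in the style of~\cite{MS}. This
estimate shares one number among all blocks, so it is not of the form in
Def.~\ref{def:cert}. Below the threshold, keeping the blocks separate is thus
exponentially worse at long horizons than not distinguishing them at all.

The time-slab scheme of~\cite[Sect.~4.4]{HTZ} only enlarges the input $f$ and
is covered. Its optional capping at trivial bounds is nonlinear and is not
covered. Finally, the rate $\gamma$ in Theorem~\ref{thm:positive}(b) comes from
a compactness argument and is not explicit.

\section{Conclusion}\label{sec:conclusion}

For irreducible chains with a rare, history-dependent goal, we determined how
large a linear block-level certificate must be to avoid exponential growth.
Positive certificates must be as large as an exact model, and arbitrary ones
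must reach the Hankel rank. For birth--death chains with interval blocks, this
leaves no room for compression. In the worst case, moderately larger positive
certificates do not even improve the exponent of the box certificate. A small
bound for long horizons on such chains must therefore give up linearity, time
invariance, or the separation of blocks. Computing the best exponent for a
given chain and size remains open.

\begin{thebibliography}{99}

\bibitem{Abate}
Abate, A., Brim, L., \v{C}e\v{s}ka, M., Kwiatkowska, M.: Adaptive aggregation
of Markov chains: quantitative analysis of chemical reaction networks. In: CAV
(2015)

\bibitem{Bellman}
Bellman, R.: Vector Lyapunov functions. J. SIAM Control Ser. A \textbf{1},
32--34 (1962)

\bibitem{Doob}
Doob, J.L.: Topics in the theory of Markoff chains. Trans. Amer. Math. Soc.
\textbf{52}, 37--64 (1942)

\bibitem{Erreygers}
Erreygers, A., De Bock, J.: Bounding inferences for large-scale continuous-time
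Markov chains: a new approach based on lumping and imprecise Markov chains.
Int. J. Approx. Reason. \textbf{115} (2019)

\bibitem{FV}
Feingold, D.G., Varga, R.S.: Block diagonally dominant matrices and
generalizations of the Gerschgorin circle theorem. Pacific J. Math.
\textbf{12}, 1241--1250 (1962)

\bibitem{Gilbert}
Gilbert, E.J.: On the identifiability problem for functions of finite Markov
chains. Ann. Math. Statist. \textbf{30}, 688--697 (1959)

\bibitem{GL}
Gurvits, L., Ledoux, J.: Markov property for a function of a Markov chain: a
linear algebra approach. Linear Algebra Appl. \textbf{404}, 85--117 (2005)

\bibitem{Heller}
Heller, A.: On stochastic processes derived from Markov chains. Ann. Math.
Statist. \textbf{36}, 1286--1291 (1965)

\bibitem{HTZ}
Hu, B., Taylor, L., Zhang, Z.: Harmonic-mean aggregation of continuous-time
Markov chains with reachability error bounds. arXiv:2611.21402 (2026)

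\bibitem{Katoen}
Katoen, J.P., Klink, D., Leucker, M., Wolf, V.: Three-valued abstraction for
continuous-time Markov chains. In: CAV (2007)

\bibitem{Keilson}
Keilson, J.: Markov Chain Models: Rarity and Exponentiality. Springer (1979)

\bibitem{KS}
Kemeny, J.G., Snell, J.L.: Finite Markov Chains. Van Nostrand (1960)

\bibitem{KV}
Krautstengl, A., Varga, R.S.: Minimal Gerschgorin sets for partitioned matrices
II. The spectral conjecture. Electron. Trans. Numer. Anal. \textbf{3}, 66--82
(1995)

\bibitem{MS}
Michel, F., Siegle, M.: Formal error bounds for the state space reduction of
Markov chains. Performance Evaluation (2025). arXiv:2403.07618

\bibitem{RP}
Rogers, L.C.G., Pitman, J.W.: Markov functions. Ann. Probab. \textbf{9},
573--582 (1981)

\bibitem{RS}
Rota, G.C., Strang, W.G.: A note on the joint spectral radius. Indag. Math.
\textbf{22}, 379--381 (1960)

\bibitem{Shtarkov}
Shtarkov, Y.M.: Universal sequential coding of single messages. Probl. Inf.
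Transm. \textbf{23}(3) (1987)

\bibitem{Siljak}
\v{S}iljak, D.D.: Large-Scale Dynamic Systems: Stability and Structure.
North-Holland (1978)

\bibitem{SZP}
Sootla, A., Zheng, Y., Papachristodoulou, A.: On the existence of
block-diagonal solutions to Lyapunov and $\mathcal H_\infty$ Riccati
inequalities. arXiv:1910.02469 (2019)

\bibitem{Spork}
Spork, T., Baier, C., Katoen, J.P., Kl\"uppelholz, S., Piribauer, J.:
Approximate probabilistic bisimulation for continuous-time Markov chains. In:
CAV (2025). arXiv:2505.15587

\end{thebibliography}

\appendix

\section{Notation}\label{app:notation}

\begin{center}\footnotesize
\begin{tabular}{@{}ll@{\qquad}ll@{}}
\toprule
\multicolumn{2}{c}{Chain and abstraction}&
\multicolumn{2}{c}{Certificates and majorants}\\
\midrule
$Q,\ \pi$ & generator, stationary law & $d,\ J_k$ & size, indices of block $k$\\
$g,\ \eta$ & goal profile, its scale & $G,\ c,\ f$ & dynamics, readout, input\\
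$\Qe$ & $Q-\eta\diag(g)$ & $\beta$ & bound of a certificate\\
$U,\ A$ & lifting, averaging & $D_k,\ G_w$ & projection, matrix of a word\\
$z_t,\ r_t$ & error, residual & $\phi$ & mass of a majorant\\
$\bar Q,\ \bar\gamma$ & box matrix, its exponent & $R_k$ & Hankel rank of block $k$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

The proofs follow the order of the statements. We repeatedly use that
$e^{tQ}\to\one\pi$ as $t\to\infty$. We also use that adding a nonnegative
matrix to a Metzler matrix does not decrease its exponential, which gives
\begin{equation}\label{eq:kill}
 0\le e^{-\eta\|g\||w|}Q_w\le\Qe_w\le Q_w\qquad\text{for all words }w.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rare} (rare goals)}\label{app:rare}

\begin{proof}
Let $\Theta$ be an irreducible generator with stationary distribution
$\vartheta$. Let $b\ge0$ be a nonzero vector and $\bar b=\vartheta b$. Let
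$\psi$ solve $\Theta\psi=b-\bar b\one$ with $\vartheta\psi=0$. Put
$\Theta^\eta=\Theta-\eta\diag(b)$ and $y_t=e^{-\eta\bar bt}(\one+\eta\psi)$.
Direct computation gives
\[
 y_t'-\Theta^\eta y_t=\eta^2e^{-\eta\bar bt}\diag(b-\bar b\one)\psi.
\]
Since $\|e^{t\Theta^\eta}\|\le1$, variation of constants yields
\begin{equation}\label{eq:exp}
 \bigl\|e^{t\Theta^\eta}\one-e^{-\eta\bar bt}\one\bigr\|
 \le\eta\|\psi\|\bigl(2+\|b\|/\bar b\bigr)\qquad(t\ge0).
\end{equation}

We have $\Qh=AQU-\eta\diag(Ag)$. The generator $AQU$ is irreducible, and $A$
depends smoothly on $\eta\in[0,1]$. Hence~\eqref{eq:exp} applies to
$\Theta=AQU$ and $b=Ag$ with constants that are uniform in $\eta$. It gives
$\Ph_t=(1-e^{-\eta\bar bt})\one+O(\eta)$, uniformly in $t$. As
$\Qe\one=-\eta g$, the formula for $r_t$ in~\eqref{eq:error} shows that
$\|r_t\|=O(\eta)$.

If the jump chain is doubly stochastic, then $\pi(s)$ is proportional to
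$1/|Q_{ss}|$. At $\eta=0$ we then have $\pi UA=\pi$, so $\pi U$ is stationary
for $AQU$ and $\bar b=\pi g$. By smoothness, $\bar b=\pi g+O(\eta)$ for
$\eta>0$. Therefore $\sup_t|e^{-\eta\bar bt}-e^{-\eta\pi gt}|=O(\eta)$. Applying
\eqref{eq:exp} also to $\Theta=Q$ and $b=g$ gives $\|z_t\|=O(\eta)$.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:instances} (two certificates)}
\label{app:instances}

\begin{proof}
(a) For $z\in\RR^S$ put $\varepsilon=Az$, $y=z-U\varepsilon$ and
$\sigma_k=\max_{s\in B_k}|y(s)|$, and let $p(z)=(|\varepsilon|,\sigma)$. Define
$z\preceq x$ by $p(z)\le x$. This is a separate condition on each block, with
two quantities per block.

Let $\mathcal G$ be the Metzler comparison matrix of~\cite[Sect.~4.3]{HTZ}, and
let $F(t)\ge0$ be the vector of probability gaps defined there. The two
coordinates of the goal block stay zero, and we drop them. The proof of the
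envelope theorem in~\cite{HTZ} derives $p'\le\mathcal Gp+(0,F)$ almost
everywhere from the equation $z'=\Qe z+r$. That derivation does not use the
initial value, and $F$ enters only as the bound on $r$. Along $e^{t\Qe}z$ it
therefore gives $p'\le\mathcal Gp$. Hence $p(e^{t\Qe}z)\le e^{t\mathcal G}p(z)$,
and (C2) holds with $G=\mathcal G$.

Since $Ar_t=0$, the largest modulus of $r_t$ on $B_k$, if nonzero, is attained
at a state of weight at most $1/2$. At such states, \cite{HTZ} bounds $|r_t|$
by $F_k(t)$. So (C1) holds with $f_t=(0,F(t))$. Condition (C3) is their
endpoint estimate $|z(s_0)|\le|\varepsilon_{k_0}|+\rho_0\sigma_{k_0}$, where
$s_0\in B_{k_0}$ and $\rho_0\ge0$ depends on the weight of $s_0$. The resulting
$\beta$ is their envelope.

(b) Define $z\preceq x$ by $|z|\le Ux$. Take $G=\bar Q$ and $f_u=\|r_u\|\one$,
and let $c$ select the block of $s_0$. Then (C1) and (C3) hold. Both $\Qe$ and
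$\bar Q$ are Metzler, and $\Qe U\le U\bar Q$. Thus
\[
 Ue^{t\bar Q}-e^{t\Qe}U
 =\int_0^te^{(t-u)\Qe}\bigl(U\bar Q-\Qe U\bigr)e^{u\bar Q}\,du\ge0,
\]
which gives (C2). The matrix $\bar Q$ is irreducible, so it has a positive
eigenvector for $\bar\gamma$, and $\|e^{t\bar Q}\|=O(e^{\bar\gamma t})$.
Lemma~\ref{lem:rare} completes the proof.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:generic} (history dependence is generic)}
\label{app:generic}

\begin{proof}
A vector $g$ fails to be history-dependent exactly when
\begin{equation}\label{eq:indep}
 \pi Q_vD_kg=\frac{\pi D_kg}{\pi D_k\one}\,\pi Q_vD_k\one
 \qquad\text{for all words $v$ and all $k$.}
\end{equation}
These conditions are linear in $g$. If they hold for every $g$, then each row
$\pi Q_vD_k$ is a multiple of $\pi D_k$. Let $A_\pi$ be the averaging matrix
with weights proportional to $\pi$. Every row of $A_\pi e^{tQ}$ then lies in
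the row space of $A_\pi$, so $A_\pi e^{tQ}=A_\pi e^{tQ}UA_\pi$. Differentiating
at $0$ gives $A_\pi Q=\Lambda A_\pi$ for the generator $\Lambda=A_\pi QU$. This
is the intertwining condition of~\cite{RP}. It implies
$A_\pi Q_w=\Lambda_wA_\pi$ for all words. With $\nu=\pi U$ we have
$\nu A_\pi=\pi$, and hence $\nu\Lambda_w\one=\pi Q_w\one$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:model} (models give certificates)}
\label{app:model}

\begin{proof}
Put $f_u=\|r_u\|x/\pi(s_0)$. Let $K_k$ consist of the pairs
$(z|_{B_k},y|_{J_k})$ such that
\[
 \bigl|(\Qe_wD_kz)(s_0)\bigr|\le c\,G_wD_ky\qquad\text{for all words }w.
\]
This set contains $(0,0)$. Taking the empty word and summing over $k$ gives
(C3). For (C2), write $D_ke^{t\Qe}z=\sum_\ell D_ke^{t\Qe}D_\ell z$. Apply the
condition of block $\ell$ to the word $w$ followed by $B_k$ and the delay $t$,
and sum over $\ell$. For (C1), use~\eqref{eq:kill}:
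\[
 \bigl|(\Qe_wD_kr_u)(s_0)\bigr|
 \le\|r_u\|\,(Q_wD_k\one)(s_0)
 \le\frac{\|r_u\|}{\pi(s_0)}\,\pi Q_wD_k\one=c\,G_wD_kf_u.
\]
Finally, $ce^{tG}x=\pi e^{tQ}\one=1$ gives the formula for $\beta$, and
Lemma~\ref{lem:rare} gives the estimate.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer} (transfer)}\label{app:transfer}

\begin{proof}
\emph{A word on which the residual has one sign.}
Let $v_1,v_2$ be as in Def.~\ref{def:model}, both ending with $B_k$. Let
$p_i=\pi Q_{v_i}\one$, let $a_1\ne a_2$ be the two conditional means, and put
$\theta=\frac12|a_1-a_2|\min(p_1,p_2)>0$. We have
\[
 \pi Q_{v_i}(I-UA)g=p_i\bigl(a_i-(Ag)_k\bigr).
\]
Whatever $A$ is, this has modulus at least $\theta$ for one value of $i$.
Prefix both words with long delays, so that they have the same duration $t_0$.
Since $e^{tQ}\to\one\pi$ and $\|I-UA\|\le2$, we can choose $t_0$ independently
of $A$ so that the following holds. For one of the two prefixed words, called
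$v$, all entries of $Q_v(I-UA)g$ have the same sign and modulus at least
$3\theta/4$.

From $\Ph_u'=\eta e^{u\Qh}Ag$ we get $\|\Ph_u\|\le\eta\|g\|u$. So
by~\eqref{eq:error},
\[
 \bigl\|r_u/\eta-(I-UA)g\bigr\|\le2\bigl(\|Q\|+\|g\|\bigr)\|g\|\,u.
\]
Also, $\Qe_v\to Q_v$ as $\eta\to0$ for both candidate words. Hence there are
$u_0,\eta_1>0$ such that, for $u\le u_0$ and $\eta\le\eta_1$, all entries of
$\Qe_vr_u$ have the same sign and modulus at least $\eta\theta/2$.

\emph{The majorant.}
Write $\kappa=\eta\|g\|$. Apply~\eqref{eq:domination} to the concatenation
$wv$, and use~\eqref{eq:kill}. For every word $w$ and $u\le u_0$,
\begin{equation}\label{eq:transfer}
 c\,G_wG_vf_u\ge\frac{\eta\theta}2(\Qe_w\one)(s_0)
 \ge\frac{\eta\theta}2e^{-\kappa|w|}(Q_w\one)(s_0).
\end{equation}
Put
\[
 \tilde G=G+\kappa I,\qquad
 x=\frac{2e^{\kappa u_0}}{\eta\theta u_0}
 \int_0^{u_0}e^{(u_0-u)G}G_vf_u\,du.
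\]
Apply~\eqref{eq:transfer} to $w$ followed by the delay $u_0-u$, and integrate
over $u$. This gives $c\tilde G_wx=e^{\kappa|w|}cG_wx\ge(Q_w\one)(s_0)$. So
$(\mu,c,\tilde G,x)$ is a majorant, where $\mu$ is the point mass at $s_0$. It
is positive if the certificate is.

\emph{The bound.}
Let $t_1=t_0+u_0$. By~\eqref{eq:domination}, all numbers $cG_wf_u$ are
nonnegative. In the integral for $\beta(t_1+t)$ we may thus restrict to
$u\le u_0$, expand $e^{t_0G}$ over the variants of $v$, and keep only $v$:
\[
 \beta(t_1+t)\ge\int_0^{u_0}c\,e^{(t+u_0-u)G}G_vf_u\,du
 =\frac{\eta\theta u_0}2e^{-\kappa(u_0+t)}\,c\,e^{t\tilde G}x.
\]
Take $C_1=\frac12\theta u_0e^{-\|g\|u_0}$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:amplify} (amplification)}
\label{app:amplify}

\begin{proof}
All operations below preserve size and positivity, so we treat both versions
together. Let $(\mu,c,G,x)$ be a majorant, and put $Z=\int e^{tG}\omega(dt)$.
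Let $v$ be a word and $p=\mu Q_v\one$. If $p>0$, then
$(\mu Q_v/p,\ cG_v/p,\ G,\ x)$ is again a majorant, and the hypothesis gives
$cG_vZx\ge mp$. If $p=0$, the same inequality holds because $cG_ve^{tG}x\ge0$
for all $t$. Hence $(\mu,c,G,Zx/m)$ is a majorant.

Iterating $n$ times and using the empty word gives $cZ^nx\ge m^n$. The left
side is the integral of $\phi$ against the $n$-fold convolution of $\omega$, a
probability measure on $[0,nL]$. So $\max_{t\le nL}\phi(t)\ge m^n$.

Apply this to the majorant of Lemma~\ref{lem:transfer}, with
$n=\lfloor(T-t_1)/L\rfloor$. For $T\ge t_1$ we obtain
\[
 \max_{t\le T}\beta(t)\ge C_1m^{-1-t_1/L}\,\eta\,
 \exp\Bigl(\Bigl(\frac{\ln m}L-\eta\|g\|\Bigr)T\Bigr).
\]
The exponent is at least $\gamma T$ once $\eta$ is small enough.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap} (gap)}\label{app:gap}

We first record a version of Doob's structure theorem~\cite{Doob}. We include
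a proof because our semigroup is defined only at rational times.

\begin{lemma}\label{lem:semigroup}
Let $\Pi(t)$, for rational $t>0$, be stochastic matrices on a finite set with
$\Pi(s+t)=\Pi(s)\Pi(t)$. Suppose that they share a strictly positive stationary
distribution $p$. Then there are a partition of the set into classes and a
generator $\Lambda$ on the classes such that
$\Pi(t)=\tilde Ue^{t\Lambda}\tilde A$. Here $\tilde U$ is the lifting matrix of
the partition, and $\tilde A$ averages over each class with weights
proportional to $p$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the set of limit points of $\Pi(t)$ as $t\downarrow0$. It
is nonempty, commutative and closed under products. Given
$X,Y\in\mathcal L$, choose $t_n>s_n$ tending to $0$ with $\Pi(t_n)\to X$ and
$\Pi(s_n)\to Y$. Any limit point $Z$ of $\Pi(t_n-s_n)$ satisfies $X=YZ$. So
$\mathcal L$ is a group. Taking limit points of $\Pi(t_n/j)$ shows that every
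element has a $j$-th root in $\mathcal L$, for every $j\ge1$.

The identity $E$ of $\mathcal L$ is an idempotent stochastic matrix with
$pE=p$. Since $p>0$, it has no transient states. Since $E^2=E$, each row of $E$
is the stationary distribution of its communicating class. Thus
$E=\tilde U\tilde A$ for the partition into these classes, and
$\tilde A\tilde U=I$.

Every $X\in\mathcal L$ equals $EXE=\tilde U(\tilde AX\tilde U)\tilde A$. The
stochastic matrix $\tilde AX\tilde U$ has the stochastic inverse
$\tilde AY\tilde U$, where $Y$ is the group inverse of $X$. So it is a
permutation matrix, and $\mathcal L$ is finite. A finite group in which every
element has a root of order $|\mathcal L|$ is trivial. Hence $\Pi(t)\to E$ as
$t\downarrow0$.

The matrix $E$ commutes with every $\Pi(t)$, so
$(I-E)\Pi(t)=\bigl((I-E)\Pi(t/j)\bigr)^j$. The right side tends to $0$ as
$j\to\infty$, because $(I-E)\Pi(t/j)\to0$. Therefore $\Pi(t)=E\Pi(t)E$. It
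follows that $\tilde\Pi(t)=\tilde A\Pi(t)\tilde U$ is a stochastic semigroup
that tends to $I$ as $t\downarrow0$. It is uniformly continuous, since
$\|\tilde\Pi(t+s)-\tilde\Pi(t)\|\le\|\tilde\Pi(s)-I\|$. So it extends to a
continuous stochastic semigroup on $[0,\infty)$, which has the form
$e^{t\Lambda}$ for a generator $\Lambda$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:gap}]
Suppose that no such $L$ and $m$ exist. Then for every integer $n\ge1$ there is
a positive majorant $(\mu,c,G,x)$ of size $d$, depending on $n$, with
\begin{equation}\label{eq:small}
 \int_0^{3n}(\phi(t)-1)\,dt\le1/n.
\end{equation}
Recall that the integrand is nonnegative. By padding with zeros, we may assume
that all these majorants use the same index set $J$. We construct an exact
model. All limits are taken as $n\to\infty$.

\emph{Averaging.}
In the manner of Krylov and Bogolyubov, put
\[
 \bar\mu=\frac1n\int_0^n\mu e^{aQ}\,da,\qquad
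 \bar c=\frac1n\int_0^nce^{aG}\,da,\qquad
 \bar x=\frac1n\int_0^ne^{bG}x\,db.
\]
Then $\bar\mu\to\pi$, and $(\bar\mu,\bar c,G,\bar x)$ is a positive majorant.
Its mass at time $t$ is the average of $\phi(a+t+b)$ over $a,b\in[0,n]$.
By~\eqref{eq:small}, this is at most $1+n^{-2}$ for $t\le n$.
So~\eqref{eq:excess} gives
\begin{equation}\label{eq:words}
 \bar c\,G_w\bar x\to\pi Q_w\one\qquad\text{for every fixed word }w.
\end{equation}

\emph{Near-stationarity.}
Fix $s,t\ge0$ and let $n\ge s+t$. The number
$(\bar ce^{sG})_i(e^{tG}\bar x)_i$ is the average of
$(ce^{aG})_i(e^{bG}x)_i$ over the square $[s,n+s]\times[t,n+t]$. These
integrands are nonnegative, and their sum over $i$ is $\phi(a+b)$. Let $\Sigma$
be the symmetric difference of this square and $[0,n]^2$. Its area is at most
$2n(s+t)$. By~\eqref{eq:small}, the integral of $\phi(a+b)-1$ over $\Sigma$ is
at most $(n+s)/n\le2$. Hence
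\begin{equation}\label{eq:stationary}
 \sum_{i\in J}\bigl|(\bar ce^{sG})_i(e^{tG}\bar x)_i-\bar c_i\bar x_i\bigr|
 \le\frac{2n(s+t)+2}{n^2}\to0.
\end{equation}

\emph{The limiting semigroup.}
By~\eqref{eq:words}, the nonnegative numbers $\bar c_i\bar x_i$ and
$\bar c_i(e^{tG})_{ij}\bar x_j$ are bounded for each fixed $t$. Pass to a
subsequence along which they converge for all $i,j$ and all rational $t>0$. Put
$p_i=\lim\bar c_i\bar x_i$. These numbers sum to $1$. Let
$J^*=\{i:p_i>0\}$. For $i,j\in J^*$, the limit
\[
 \Pi_{ij}(t)=\lim\,(e^{tG})_{ij}\,\bar x_j/\bar x_i
\]
exists. Fix positive rationals $t_1,\dots,t_l$, and give each sequence
$(i_0,\dots,i_l)$ in $J$ the weight
\[
 \bar c_{i_0}(e^{t_1G})_{i_0i_1}\cdots(e^{t_lG})_{i_{l-1}i_l}\bar x_{i_l}.
\]
By~\eqref{eq:stationary}, the total weight of the sequences that have the index
$i$ at a prescribed position tends to $p_i$. So the sequences that leave $J^*$
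have vanishing weight. For a sequence inside $J^*$, the ratios of $\bar x$
telescope, and the weight tends to
$p_{i_0}\Pi_{i_0i_1}(t_1)\cdots\Pi_{i_{l-1}i_l}(t_l)$.

The case $l=1$ shows that $\Pi(t)$ is stochastic and that $p\Pi(t)=p$. The case
$l=2$, summed over the middle index, shows that
$\Pi(t_1+t_2)=\Pi(t_1)\Pi(t_2)$. For general $l$, \eqref{eq:words} gives
\begin{equation}\label{eq:law}
 pD_{k_0}\Pi(t_1)D_{k_1}\cdots\Pi(t_l)D_{k_l}\one
 =\pi D_{k_0}e^{t_1Q}D_{k_1}\cdots e^{t_lQ}D_{k_l}\one.
\end{equation}

\emph{The exact model.}
By Lemma~\ref{lem:semigroup}, $\Pi(t)=\tilde Ue^{t\Lambda}\tilde A$ for a
partition of $J^*$ into classes. Let $k\ne\ell$, and let $t\downarrow0$
in~\eqref{eq:law} with $l=1$. This gives
$pD_k\tilde U\tilde AD_\ell\one=0$. Since $\tilde U\tilde A$ is strictly
positive within each class, no class meets both $J_k$ and $J_\ell$. So each
class lies in one set $J_k$, and $J_k$ contains at most $d_k$ classes.

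Consequently, $\tilde U$ and $\tilde A$ intertwine the projections $D_k$ on
indices and on classes. With $\nu=p\tilde U$ and $\tilde A\tilde U=I$, equation
\eqref{eq:law} becomes $\nu\Lambda_w\one=\pi Q_w\one$ for the words that occur
there. By continuity in the delays and summation over block letters, this holds
for all words. We have found an exact model of size $d$, a contradiction.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:positive} (positive certificates)}
\label{app:positive}

\begin{proof}
Part~(a) is Lemma~\ref{lem:model} with $(c,G,x)=(\nu,\Lambda,\one)$. In~(b),
there is in particular no exact model of size $(1,\dots,1)$, so the first claim
follows from Lemma~\ref{lem:generic}. Explosion follows from
Lemmas~\ref{lem:gap} and~\ref{lem:amplify}, with $\omega$ uniform on $[0,L]$.
It bounds the certified horizon by $O(\log(1/\eta))$. The box certificate has
size $d$ and stays below $1$ for a time $\Omega(\log(1/\eta))$.\qed
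\end{proof}

\subsection{Proof of Theorem~\ref{thm:signed} (arbitrary certificates)}
\label{app:signed}

\begin{proof}
(a) We use the standard minimal linear realization. Let $\mathcal O$ be the
span of the vectors $Q_w\one$. Let $\mathcal N$ be the subspace of all
$y\in\mathcal O$ with $\pi Q_vy=0$ for every word $v$. Both spaces are
invariant under all $D_k$ and all $e^{tQ}$, and hence under $Q$. The quotient
$\mathcal O/\mathcal N$ is the direct sum of the images of the $D_k$. The map
$y\mapsto(\pi Q_vy)_v$ identifies the $k$-th image with the column space of
$H_k$, so this image has dimension $R_k$. Choose a basis of each image, and let
$G,c,x$ represent $Q,\pi,\one$ on the quotient. Then $cG_wx=\pi Q_w\one$ for
all $w$, and Lemma~\ref{lem:model} applies.

(b) Let $n=d_k+1\le R_k$. Choose words $v_1,\dots,v_n$ and $w_1,\dots,w_n$ such
that the matrix $H=(H_k(v_i,w_j))_{ij}$ is nonsingular. Choose $\delta>0$ such
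that every matrix within entrywise distance $2\delta$ of $H$ is nonsingular.

Prefixing a delay to $v_i$ or appending a delay to $w_j$ does not change $H$.
We may therefore assume that all words $v_iB_kw_j$ have the same duration
$L>0$. We may also assume that their initial delays are so long that replacing
$\pi$ by any distribution $\mu$ changes each entry of $H$ by at most $\delta$.

For a majorant of size $d$, the matrix $(cG_{v_i}D_kG_{w_j}x)_{ij}$ has rank at
most $d_k$, so it is singular. By~\eqref{eq:excess}, it lies within entrywise
distance $\delta+\phi(L)-1$ of $H$. Hence $\phi(L)\ge1+\delta$. Apply
Lemma~\ref{lem:amplify} with $\omega$ the point mass at $L$.\qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:intervals} (interval predicates)}
\label{app:intervals}

\begin{proof}
The span of the rows $\pi Q_v$ is closed under right multiplication by $Q$ and
by every $D_\ell$. The span of the columns $Q_w\one$ is closed under left
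multiplication by the same matrices. We show that for each $k$ there is an
$\ell\ne k$ such that each of the two families
\begin{equation}\label{eq:bases}
 \pi D_\ell(QD_k)^j\qquad\text{and}\qquad(D_kQ)^jD_\ell\one,
 \qquad j=1,\dots,N_k,
\end{equation}
is a basis of $\RR^{B_k}$. Then $R_k=N_k$. Moreover, \eqref{eq:indep} then
forces $g$ to be constant on every block. So a profile that is nonconstant on
some block is history-dependent, and Theorem~\ref{thm:signed}(b) applies.

Since $M\ge2$, the box $B_k$ has a corner $s_1$ with a grid neighbor $s^*$ in
another block $B_\ell$. Sweeping the box back and forth from this corner gives
a path $s_1,\dots,s_{N_k}$ of grid neighbors through all of $B_k$.

In one dimension, the only transitions between $B_k$ and $B_\ell$ join $s_1$
and $s^*$, and $Q$ is tridiagonal on $B_k$. By induction, the $j$-th member of
each family in~\eqref{eq:bases} is supported on $\{s_1,\dots,s_j\}$ and is
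nonzero at $s_j$. Both families are thus triangular bases.

In general, replace $\pi$ by the vector $\tilde\pi$ of principal cofactors of
$-Q$. By the matrix-tree theorem, $\tilde\pi(s)$ is the total weight of the
spanning trees directed toward $s$, and for positive rates $\tilde\pi$ is a
positive multiple of $\pi$. The determinants of the two families are now
polynomials in the rates. It suffices to find nonnegative rates at which they
do not vanish.

Give rate $1$ to both directions of each edge on the path
$s^*,s_1,\dots,s_{N_k}$. Give every other state one transition of rate $1$, to
a neighbor that is closer to the path. Set all remaining rates to $0$. Then
$\tilde\pi$ is positive on the path and zero elsewhere, and the triangular
argument applies as before. So the determinants are nonzero polynomials, and
they vanish only on a null set.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponent} (optimal exponent)}
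\label{app:exponent}

\begin{proof}
Let $\X=B_1\times\dots\times B_M$. Each \emph{selection} $\zeta\in\X$ defines a
generator on $\{1,\dots,M\}$ by $Q^{(\zeta)}_{k\ell}=Q(\zeta_k,B_\ell)$. Let
$q$ be the largest exit rate in these generators. Since $\bar\gamma>0$, some
block is not a singleton, so $|\X|\ge2$.

\emph{Parameters.}
Put $\epsilon=(\bar\gamma-\gamma)/5$. For $0<h<1/2$ define the nonnegative
matrix
\[
 W_{k\ell}=e^{-2qh^2}\max_{\zeta\in\X}
 \bigl(e^{(h-2h^2)Q^{(\zeta)}}\bigr)_{k\ell}.
\]
Then $W=I+h\bar Q+O(h^2)$, so its spectral radius is $1+h\bar\gamma+o(h)$. Fix
$h$ so small that this radius exceeds $e^{(\gamma+4\epsilon)h}$. The matrix $W$
is irreducible and has a positive diagonal. By the Perron--Frobenius theorem,
\begin{equation}\label{eq:trace}
 \tr W^a\ge e^{(\gamma+4\epsilon)ah}\qquad\text{for all large integers }a.
\end{equation}
Next fix
\[
 C_0=3M\ln|\X|,\qquad
 j=\Bigl\lceil\frac{C_0}{\epsilon h}\Bigr\rceil,\qquad
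 \alpha=\frac{\epsilon h}{2(j+1)\ln|\X|}.
\]
Only the integer $a$ will tend to infinity. Put $b=\lceil2ja/h^2\rceil$.

\emph{The chain.}
A state of $\Qs$ is a triple $(k,\xi,n)$ and belongs to block $k$. Here
$\xi=(\xi_1,\dots,\xi_a)\in\X^a$ is a \emph{plan}, and
$n\in\{0,\dots,ab-1\}$ is a counter. The selection in force is
$\zeta=\xi_{\lfloor n/b\rfloor+1}$. There are three kinds of transitions.
\begin{enumerate}
\item At rate $b/h$, the counter advances by one modulo $ab$.
\item At rate $1/(ja)$, the pair $(\xi,n)$ is redrawn uniformly.
\item For each $\ell\ne k$, the block changes to $\ell$ at rate
$Q^{(\zeta)}_{k\ell}$.
\end{enumerate}
The first two kinds stay inside the block, and every selection occurs. This
proves~(a). The number of states is $\Ns=M|\X|^aab$, so
$\ln\Ns\le2a\ln|\X|$ for large $a$.

\emph{Every state is accessible.}
Any state leads to any other in at most $2M$ transitions. To see this, follow a
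simple path between the two blocks along the positive off-diagonal entries of
$\bar Q$, and redraw $(\xi,n)$ before each step and at the end. Thus $\Qs$ is
irreducible.

Let $\lambda=b/h+q+1$, which bounds all exit rates, and let $\lambda_0$ be the
smallest positive transition rate of $\Qs$. Put $t_0=1/\lambda\le1$. Expanding
$e^{t_0\Qs}=e^{-1}\sum_i(I+\Qs/\lambda)^i/i!$ shows that every entry of
$e^{t_0\Qs}$ is at least $e^{-1}(\lambda_0/\lambda)^{2M}/(2M)!$. Since
$\ln(\lambda/\lambda_0)\le a\ln|\X|+O(\ln a)$, every entry is at least
$e^{-C_0a}$ for large $a$.

\emph{Every periodic history has a good plan.}
Let $y=(k_0,\dots,k_a)$ be a sequence of blocks with $k_a=k_0$, and put
$p_y=\prod_{i=1}^aW_{k_{i-1}k_i}$. Then $\sum_yp_y=\tr W^a$. Let $w_y$ be the
word $B_{k_0},h,B_{k_1},\dots,h,B_{k_a}$. Let $\xi^y$ be a plan whose $i$-th
selection attains the maximum in the definition of $W_{k_{i-1}k_i}$.

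Start $\Qs$ in $(k_0,\xi^y,0)$. With probability $e^{-h}\ge1/2$, no redraw
occurs during $[0,jah]$. The $n$-th advance of the counter occurs at a time
with mean $nh/b$ and variance $nh^2/b^2$. By Kolmogorov's maximal inequality,
the first $jab$ advances all occur within $h^2$ of their means with probability
at least $1-ja/(bh^2)\ge1/2$. These two events are independent. When both
occur, the selection in force during $[(i-1)h+h^2,\,ih-h^2]$ is $\xi^y_i$, for
every $i\le ja$, where the index of the plan is read modulo $a$.

The pair $(\xi,n)$ evolves autonomously. Given its path, the block is a
time-inhomogeneous Markov chain. On the two events above, this chain goes from
$k_{i-1}$ to $k_i$ during $[(i-1)h,ih]$ with probability at least
$W_{k_{i-1}k_i}$: it may stay where it is during the first and the last $h^2$
time units, and move under the planned selection in between. So the $j$-fold
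repetition of $w_y$ has probability at least $p_y^j/4$. Together with
accessibility, this gives
\begin{equation}\label{eq:plan}
 \mu\,e^{t_0\Qs}(\Qs_{w_y})^j\one\ge\tfrac14e^{-C_0a}p_y^j
 \qquad\text{for every distribution }\mu.
\end{equation}

\emph{A small majorant has large mass.}
Let $(\mu,c,G,x)$ be a positive majorant for $\Qs$ with
$|J|\le M(\Ns)^\alpha$. Put $c'=ce^{t_0G}$, $G_y=G_{w_y}$ and $L=t_0+jah$. The
words $w_y$ are distinct variants of one word, so $\sum_yG_y\le e^{ahG}$
by~\eqref{eq:variants}. For $\iota=(i_0,\dots,i_j)\in J^{j+1}$ put
\[
 V_y(\iota)=c'_{i_0}\,(G_y)_{i_0i_1}\cdots(G_y)_{i_{j-1}i_j}\,x_{i_j}\ge0.
\]
Then $\sum_\iota V_y(\iota)=c'G_y^jx$, which dominates the left side
of~\eqref{eq:plan}. As the $j$-th root is subadditive,
\[
 \bigl(\tfrac14e^{-C_0a}\bigr)^{1/j}p_y\le\sum_\iota V_y(\iota)^{1/j}.
\]
For each fixed $\iota$, H\"older's inequality with $j$ factors gives
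\[
 \sum_yV_y(\iota)^{1/j}
 \le\Bigl(c'_{i_0}\,x_{i_j}\prod_{l=1}^j\sum_y(G_y)_{i_{l-1}i_l}\Bigr)^{1/j}
 \le\bigl(c'e^{jahG}x\bigr)^{1/j}=\phi(L)^{1/j}.
\]
Sum the first of these two displays over $y$, insert the second, and raise the
result to the power $j$. We obtain
\[
 \phi(L)\ge\tfrac14e^{-C_0a}\,(\tr W^a)^j\,|J|^{-j(j+1)}.
\]
By the choice of $j$ and $\alpha$, we have $C_0a\le\epsilon jah$ and
$j(j+1)\ln|J|\le\epsilon jah+O(1)$. With~\eqref{eq:trace}, it follows that
\[
 \ln\phi(L)\ge(\gamma+2\epsilon)jah-O(1)\ge(\gamma+\epsilon)L
\]
for all large $a$, uniformly over these majorants.

\emph{Conclusion.}
An exact model is a positive majorant of mass $1$. So $\Qs$ has no exact model
of size $(1,\dots,1)$, and Lemma~\ref{lem:generic} gives the first claim
of~(b). The second claim follows from Lemma~\ref{lem:amplify}, with
$d_k=\lfloor(\Ns)^\alpha\rfloor$, with $\omega$ the point mass at $L$, and with
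$m=e^{(\gamma+\epsilon)L}$.\qed
\end{proof}

\end{document}
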